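# Extension of Properly Quasiconcave–Quasiconvex Pairs in Bifunction-Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A basic hypothesis in bifunction-set optimization is that a pair of set-valued maps be properly quasiconcave–quasiconvex on a convex part of the feasible set. We ask whether such a pair can be continued to the whole space. The domain is a compact convex body in $\mathbb R^n$, $n\ge2$, and the values are compact subsets of a normed space, ordered by a proper closed convex cone with nonempty interior. We prove that all continuous pairs have continuous extensions of the same kind if and only if the body is strictly convex. On strongly convex bodies, Lipschitz pairs have extensions that are locally Hölder of every order less than $1/2$. The order $1/2$ is not attainable in general, even for smooth data with two criteria.

**Keywords** Bifunction-set optimization · Proper quasiconvexity · Extension theorem · Hölder continuity

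**Mathematics Subject Classification** 26B25 · 49J53 · 54C20 · 90C29

## 1 Introduction

The bifunction-set optimization problem of Sach [1] contains Kuroiwa's set optimization problems [2] and vector Ky Fan inequalities. The most easily checked convexity assumption in its existence theory (Theorem 3.1 of [1]) is that the two data maps form a properly quasiconcave–quasiconvex pair. This notion, introduced in Definition 2.4 of [1], couples two notions of Ferro [3]. It is imposed only on a convex subset $K'$ of the feasible set, and Remark 3.3 and Example 3.5 of [1] point out that the data may behave badly elsewhere. This suggests a question. Can the data always be redefined outside $K'$ so that the assumption holds everywhere, and how much regularity does this cost?

For one real function, extension problems of this type are studied by De Bernardi and Veselý. In [4], continuous quasiconvex functions are extended from subspaces. In [5], uniformly continuous ones are extended from uniformly convex sets. The role of rotundity and the failure of Lipschitz extension are examined in [6]; see also [7]. These results do not settle our question, even for two criteria. Proper quasiconvexity requires that, on each segment, the same endpoint bound all criteria at a given point. Extending the criteria one by one does not preserve this requirement.

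We answer the question for compact convex bodies in $\mathbb R^n$, $n\geq 2$, compact-valued maps, and proper closed convex cones with nonempty interior. Theorem 3.1 shows that continuous extension is always possible exactly when the body is strictly convex. The new part is sufficiency; necessity is a scalar phenomenon of the kind studied in [6,7]. If the body is strongly convex and the pair is Lipschitz, the extension can be chosen locally Hölder of all orders below $1/2$. Theorem 4.1 shows that this is optimal: a locally $1/2$-Hölder pair of this kind on $\mathbb R^n$ cannot have three pairwise incomparable values. A single Lipschitz criterion on a strongly convex body, by contrast, always admits the order $1/2$.

Our method is to attach a ball to each point outside the body, independently of the data, so that the balls are suitably nested along every line. The construction relies on convex hypersurfaces that cross each other tangentially. The closest earlier idea is due to Mas-Colell [8], who found different continuous convex preferences with the same demand, and who excluded this under a Lipschitz-type condition (see also [9]). Theorem 4.1 is related in spirit to that uniqueness result and to theorems on factorization through trees [10,11]. Our proofs do not use these results.

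## 2 Preliminaries

Throughout, $n\ge2$, $Y$ is a normed space, and $C\ne Y$ is a closed convex cone with nonempty interior. We fix $e\in Y$ such that the closed unit ball centered at $e$ lies in $C$. We write $A\le^uA'$ if $A\subset A'-C$. Set-valued maps have nonempty compact values, and their continuity properties refer to the Hausdorff distance $d_H$. For compact sets,
$$d_H(A,A')\le\varepsilon\ \Longrightarrow\ A\le^uA'+\varepsilon e. \tag{1}$$

A *body* is a compact convex set $L\subset\mathbb R^n$ with nonempty interior, and $L^{\rm ext}:=\mathbb R^n\setminus\operatorname{int}L$. A body is *strictly convex* if its boundary contains no nondegenerate segment. It is *strongly convex* if it is an intersection of closed Euclidean balls of equal radius. It is *smooth* if it has a unique outer unit normal at each boundary point.

**Definition 2.1** Let $(E,\preceq)$ be a preordered set.

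(i) A map $f$ from a convex set $D$ to $E$ is *properly quasiconvex* if, whenever $x\in[x_1,x_2]\subset D$, there is $j\in\{1,2\}$ with $f(x)\preceq f(x_j)$.

(ii) Given a body $L$, a map $f:L^{\rm ext}\to E$ is *$L$-outward* if, whenever $x_1,x_2\in\mathbb R^n$ and $x\in[x_1,x_2]\cap L^{\rm ext}$, there is $j$ with $x_j\in L^{\rm ext}$ and $f(x)\preceq f(x_j)$.

Condition (ii) says that $f$ becomes properly quasiconvex on $\mathbb R^n$ when it is given a new least value on $\operatorname{int}L$. In particular, $f$ is increasing along rays issuing from $\operatorname{int}L$. Here and below, "increasing" means order-preserving. Both properties survive composition with an increasing map.

A pair $(G,H)$ of maps $D\rightrightarrows Y$ is *properly $C$-quasiconcave–quasiconvex* [1] if, for $x\in[x_1,x_2]\subset D$ and $y_i\in G(x_i)$, $i=1,2$, some $j$ satisfies $y_j\in G(x)-C$ and $H(x)\le^uH(x_j)$. For brevity, we call such a pair *admissible*. Choosing $y_i\notin G(x)-C$ whenever possible, we see that admissibility is exactly proper quasiconvexity of $x\mapsto(G(x),H(x))$ for the preorder
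$$(A,B)\preceq(A',B')\iff A'\le^uA\ \text{ and }\ B\le^uB'. \tag{2}$$

We order $\mathbb R^m$ componentwise. We denote by $\mathbb L$ the space $\mathbb R^n\times\mathbb R$ with the order
$$(p,t)\preceq(p',t')\iff|p-p'|\le t'-t.$$
For $t,t'\ge0$, this is inclusion of the balls with centers $p,p'$ and radii $t,t'$.

**Lemma 2.1** *Let $f$ be properly quasiconvex on a body $L$, let $g$ be $L$-outward, and let $f=g$ on $\partial L$. Then $f$ and $g$ together define a properly quasiconvex map on $\mathbb R^n$.*

*Proof* Let $x\in[x_1,x_2]$. Only the case $x\in\operatorname{int}L$ needs proof. Write $[x,x_j]\cap L=[x,x_j']$, and choose $j$ with $f(x)\preceq f(x_j')$. If $x_j'\ne x_j$, then $x_j'\in\partial L$, and $f(x_j')=g(x_j')\preceq g(x_j)$. □

**Lemma 2.2** *Let $E=\mathbb R^m$ and let $\theta$ be the sum of the coordinates, or let $E=\mathbb L$ and $\theta(p,t)=t$. Let $f:D\to E$ be continuous and properly quasiconvex.*

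(i) *Each segment $[x_1,x_2]\subset D$ contains a point $x$ with $f(x)\preceq f(x_1)$ and $f(x)\preceq f(x_2)$.*

(ii) *If $x_1$ minimizes $\theta\circ f$ on $D$, then $f(x_1)$ is the least element of $f(D)$.*

*Proof* The two nonempty closed sets $\{x\in[x_1,x_2]:f(x)\preceq f(x_j)\}$ cover the segment, so they meet. In case (ii), their common point satisfies $f(x)=f(x_1)$, since $\theta$ is strictly increasing. □

The next lemma is a version of Nachbin's extension theorem [12]. We prove it by a formula of McShane's type [13].

**Lemma 2.3** *A continuous increasing real function $w$ on a nonempty compact set $A\subset\mathbb L$ has a continuous increasing extension to $\mathbb L$.*

*Proof* Put $\varrho((p,t),(p',t')):=|p-p'|+t-t'$. This function is increasing in its first argument, and $\varrho(a,a')\le0$ exactly when $a\preceq a'$. By compactness, there is a continuous increasing $\omega:\mathbb R\to\mathbb R_+$, vanishing on $]-\infty,0]$, with $w(a)-w(a')\le\omega(\varrho(a,a'))$ on $A\times A$. The function $a\mapsto\min_{a'\in A}[w(a')+\omega(\varrho(a,a'))]$ is the required extension. □

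## 3 Extension Result in the Bifunction-Set Optimization Problem

Given a set $K$ and maps $F_1,F_2:K\times K\rightrightarrows Y$, the model of [1] is the following.

**Problem (u-BSOP):** Find $x\in K$ such that every $\eta\in K$ with $F_1(x,\eta)\le^uF_2(x,\eta)$ also satisfies $F_2(x,\eta)\le^uF_1(x,\eta)$.

The pairs to be extended are $(F_2(x,\cdot),F_1(x,\cdot))$. We first construct maps into $\mathbb L$ that do not depend on these data. The main step is the following one.

**Proposition 3.1** *For each $\tau>0$, there exist $s_*>0$ and a map $T:\mathbb R^n\times\mathbb R\to\mathbb L$, locally $\alpha$-Hölder for all $\alpha\in\,]0,1/2[$, such that:*

(i) *$T(x,ks_*)=(x,k\tau)$ for all $x\in\mathbb R^n$ and $k\in\mathbb Z$, and the last component of $T(x,s)$ is strictly increasing in $s$;*

(ii) *for each $(x,s)$, there is $q\in\mathbb R^n$, with $q=0$ if $s=0$, such that, for all $(h,s')$,*
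$$s'\ge s+\langle q,h\rangle+|h|^2\ \Longrightarrow\ T(x,s)\preceq T(x+h,s'). \tag{3}$$

*Proof* It suffices to obtain one value of $\tau$, because $T$ can be replaced by $\varepsilon T(x/\varepsilon,s/\varepsilon^2)$.

*Step 1: a Lipschitz map that is locally independent of $x$ outside a closed set.* Let $Z$ be the complement in $\mathbb R$ of the union of the intervals
$$\left]\,l2^{-m},\ \big(l+\tfrac1{2m^2}\big)2^{-m}\right[,\qquad m\ge1,\ l\in\mathbb Z.$$
This set is closed and $1$-periodic. It has positive measure, since $\sum 1/(2m^2)<1$. Hence there is a $1$-periodic Lipschitz function $\psi$ with $\psi'=-1$ outside $Z$.

An interval of length $r\le1$ contains a dyadic interval of length $2^{-m}\ge r/4$, with $m\ge1$. Thus, for each $\theta>1$, there is $c_\theta>0$ such that
$$\text{each interval of length }r\le1\text{ contains an interval of length }c_\theta r^\theta\text{ missing }Z. \tag{4}$$

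Let $d(b):=\operatorname{dist}(b,\mathbb Z)$. For $k\ge1$, let $\chi_k$ be the piecewise linear hat function with support $[2^{-k-1},2^{-k+1}]$ and peak value $1$ at $2^{-k}$. Then $\sum_k\chi_k=1$ on $]0,1/2]$. Define $P:\mathbb R^n\times\mathbb R\to\mathbb R^n$ by
$$P_i(x,b):=x_i+\sum_{k\ge1}\chi_k(d(b))\,2^{-k}\psi\big(2^k(x_i+b)\big).$$
The summands are uniformly Lipschitz, and at most two are nonzero at any point. So $P$ has a Lipschitz constant $\ell$. Also, $P(x,b)=x$ for $b\in\mathbb Z$.

Let $S$ be the union of $\mathbb R^n\times\mathbb Z$ and the sets
$$\{(x,b):2^{-k-1}\le d(b)\le2^{-k+1},\ \ 2^k(x_i+b)\in Z\},\qquad k\ge1,\ 1\le i\le n. \tag{5}$$
Then $S$ is closed. Outside $S$, we have $\partial P_i/\partial x_i=1-\sum_k\chi_k(d(b))=0$. Hence $P$ depends only on $b$ in every ball that misses $S$.

*Step 2: holes in $S$.* We claim that, for each $\theta>1$, there is $c>0$ with the following property. Every segment $\{x\}\times I$ of length $r\le1$ contains the center of a ball of radius $cr^\theta$ lying in $(\mathbb R^n\times I)\setminus S$.

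The function $d$ is monotone on some subinterval of $I$ of length $r/3$. On the half of it where $d$ is larger, $d$ varies by a factor of at most $2$. So there is a subinterval $I'$ of length $r/12$ on which $2^{-j-1}<d<2^{-j}$ for some $j$.

Only the $2n$ sets (5) with $k\in\{j,j+1\}$ can meet $\mathbb R^n\times I'$, and $2^k|I'|\le1$ for these $k$. By (4), each subinterval of $I'$ of length $r'$ contains one of length $c_\theta(r')^\theta$ on which $2^k(x_i+b)\notin Z$, for given $i$ and $k$. Applying this $2n$ times, we get an interval $I''$ of length at least $c'r^{\theta^{2n}}$ that avoids all these conditions. The ball of radius $|I''|/4$ about the midpoint of $\{x\}\times I''$ lies in $\mathbb R^n\times I$ and misses $S$. As $\theta>1$ is arbitrary, the claim follows.

Let $\lambda_m$ be half the supremum of the radii that work for all segments of length $2^{-m}$. Then $\lambda_m\le2^{-m}$, and $\inf_m2^{m\theta}\lambda_m>0$ for every $\theta>1$.

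*Step 3: a change of the last variable.* Fix a smooth increasing function $\vartheta$, equal to $0$ on $]-\infty,-1/2]$ and to $1$ on $[1/2,\infty[$. For each $m\ge1$, rescale a fixed smooth lattice partition of unity on $\mathbb R^n$ to get functions $\zeta_j$ supported in balls $B(z_j,\lambda_m/2)$.

For $I=[l2^{-m},(l+1)2^{-m}]$, let $(z_j,b_j)$ be the center of a ball of radius $\lambda_m$ given by Step 2. Put
$$\Psi_m(x,b):=l+\sum_j\zeta_j(x)\,\vartheta\big((b-b_j)/\lambda_m\big),\qquad b\in I.$$
This equals $l$ near the bottom of the slab $\mathbb R^n\times I$ and $l+1$ near its top. So $\Psi_m$ is smooth on $\mathbb R^{n+1}$. Moreover, $\partial_b\Psi_m\ge0$, with equality on $S$. The derivatives of $\Psi_m$ of orders one and two are $O(\lambda_m^{-1})$ and $O(\lambda_m^{-2})$, uniformly in $m$, $x$ and $b$.

Consequently, for small $\delta>0$,
$$\Phi:=\delta\sum_{m\ge1}m^{-2}\lambda_m^2\Psi_m$$
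is a $C^2$ function with $|\nabla\Phi|\le1$, $\|D^2\Phi\|\le1/4$, and $\partial_b\Phi=0$ on $S$. For $b\in\mathbb Z$, we have $\Phi(x,b)=s_*b$, where $s_*:=\delta\sum_m m^{-2}\lambda_m^22^m$.

If $b'-b\ge2^{1-m}$, then $\Phi(x,b')-\Phi(x,b)\ge\delta m^{-2}\lambda_m^2$. Hence, for each $\alpha\in\,]0,1/2[$, there is $c>0$ with
$$\Phi(x,b')-\Phi(x,b)\ge c\,(b'-b)^{1/\alpha}\qquad\text{whenever }0\le b'-b\le1.$$
Thus the equation $\Phi(x,b)=s$ has a unique solution $b=\beta(x,s)$. Since $\Phi$ is Lipschitz, $\beta$ is locally $\alpha$-Hölder. The map
$$T(x,s):=\big(P(x,\beta(x,s)),\ 2\ell\,\beta(x,s)\big)$$
has the stated regularity and satisfies (i) with $\tau=2\ell$.

*Step 4: verification of (ii).* Let $b=\beta(x,s)$, $q=\nabla_x\Phi(x,b)$ and $W=\partial_b\Phi(x,b)\geq0$. Note that $q=0$ if $s=0$. Assume the inequality in (3), and put $\Delta:=\beta(x+h,s')-b$. Since
$$\Phi(x+h,b)\le s+\langle q,h\rangle+|h|^2/8\le s',$$
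we have $\Delta\ge0$. We must prove that
$$|P(x+h,b+\Delta)-P(x,b)|\le2\ell\Delta. \tag{6}$$
This is clear if $|h|\le\Delta$. If $\Delta<|h|$, Taylor's formula gives
$$|h|^2\le W\Delta+\tfrac18(|h|^2+\Delta^2)\le W|h|+\tfrac14|h|^2,$$
so $W\ge\frac34|h|$. The function $\partial_b\Phi$ is $\frac14$-Lipschitz and vanishes on $S$. Therefore the open ball of radius $3|h|$ about $(x,b)$ misses $S$. By Step 1, $P(x+h,b+\Delta)=P(x,b+\Delta)$, and (6) follows. □

**Proposition 3.2** *Let $T$ be as in Proposition 3.1, and let $\sigma:\mathbb R^n\to\mathbb R$ be such that $\sigma-|\cdot|^2$ is convex. Then $T_\sigma(x):=T(x,\sigma(x))$ is properly quasiconvex on $\mathbb R^n$. If $L=\{\sigma\le0\}$ is a body, then $T_\sigma$ is $L$-outward, and $T_\sigma(x)=(x,0)$ on $\partial L$.*

*Proof* Let $x\in[x_1,x_2]$, let $\xi$ be a subgradient of $\sigma$ at $x$, and let $q$ correspond to $(x,\sigma(x))$. Choose $j$ such that $h=x_j-x$ satisfies $\langle\xi-q,h\rangle\ge0$. Then
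$$\sigma(x_j)\ge\sigma(x)+\langle\xi,h\rangle+|h|^2\ge\sigma(x)+\langle q,h\rangle+|h|^2,$$
and (3) gives $T_\sigma(x)\preceq T_\sigma(x_j)$. For the remaining assertions, observe that $\operatorname{int}L=\{\sigma<0\}$ and that the last component of $T_\sigma$ has the sign of $\sigma$. □

A strictly convex body need not be a sublevel set of such a function. The next result compensates for this. Its point is that $U$ does not depend on $L$.

**Proposition 3.3** *Let $K$ be a strictly convex body and $\varepsilon>0$. There is an open set $U\supset K$ such that each smooth body $L\supset K$ admits a continuous $L$-outward map $(\pi,t):L^{\rm ext}\to\mathbb L$ with*
$$|\pi(x)-x|\le\varepsilon,\qquad 0\le t(x)\le\varepsilon\qquad\text{for all }x\in U\cap L^{\rm ext}.$$

*Proof* Take $T$ and $s_*$ for $\tau=\varepsilon/2$. Let $\mathcal N$ be the compact set of pairs $(p,\nu)$, where $p\in\partial K$ and $\nu$ is an outer unit normal at $p$. Put
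$$\sigma(z):=\max_{(p,\nu)\in\mathcal N}\big[\,|z-p|^2+\Lambda\langle\nu,z-p\rangle\big],\qquad U:=\big\{\sigma<\min\{s_*,\varepsilon^2/4\}\big\}.$$
By strict convexity, $\langle\nu,z-p\rangle<0$ for $z\in K\setminus\{p\}$. Compactness therefore gives $\Lambda>0$ for which $K\subset U$. By Proposition 3.2, $T_\sigma$ is properly quasiconvex. Its last component tends to $+\infty$ at infinity.

For $x\in L^{\rm ext}$, consider the closed convex set
$$N(x):=\operatorname{cl}\{x+\lambda(x-y):\lambda\ge0,\ y\in L\}.$$
By Lemma 2.2, $T_\sigma$ has a least value on $N(x)$. Call it $R(x)=(\pi(x),t(x))$.

*Continuity.* Let $x_k\to x$ in $L^{\rm ext}$, and write $R(x_k)=T_\sigma(z_k)$ with $z_k\in N(x_k)$. The sequence $(z_k)$ is bounded, because $R(x_k)\preceq T_\sigma(x_k)$. Let $z$ be a cluster point of it. We claim that $z\in N(x)$.

If $x\notin L$, this holds because the corresponding parameters $\lambda$ are bounded. If $x\in\partial L$, then $N(x)=\{z':\langle\nu,z'-x\rangle\ge0\}$, where $\nu$ is the outer unit normal of $L$ at $x$. Choose unit vectors $\nu_k$ with $\langle\nu_k,x_k-y\rangle\ge0$ for all $y\in L$. Then $\nu_k\to\nu$ and $\langle\nu_k,z_k-x_k\rangle\ge0$, which proves the claim.

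Passing to the limit in $T_\sigma(z_k)\preceq T_\sigma(x_k+\lambda(x_k-y))$, we get $T_\sigma(z)=R(x)$. Hence $R(x_k)\to R(x)$.

*The outward property.* The set $N(x)$ is the closure of the set of points $z$ with $x\in\mu z+(1-\mu)L$ for some $\mu\in\,]0,1]$. Let $x\in[x_1,x_2]\cap L^{\rm ext}$. If, say, $x_1\in\operatorname{int}L$, then $x_2\in L^{\rm ext}$ and $N(x_2)\subset N(x)$, so $R(x)\preceq R(x_2)$.

If both endpoints are in $L^{\rm ext}$, write $R(x_i)=T_\sigma(z_i)$ with $z_i\in N(x_i)$. The above description and the convexity of $L$ show that $[z_1,z_2]$ contains a point $z\in N(x)$. Then $R(x)\preceq T_\sigma(z)\preceq R(x_j)$ for some $j$.

*The estimates.* Let $x\in U\cap L^{\rm ext}$. Choose a unit vector $\nu$ with $\langle\nu,x-y\rangle\ge0$ for all $y\in L$, and then $p$ with $(p,\nu)\in\mathcal N$. Each $z\in N(x)$ satisfies $\langle\nu,z-p\rangle\ge0$, and hence $\sigma(z)\ge|z-p|^2$. In particular, $|x-p|\le\varepsilon/2$. Applying (3) at $(p,0)$, we obtain
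$$(p,0)\preceq R(x)\preceq T_\sigma(x).$$
Since $\sigma(x)<s_*$, it follows that $|\pi(x)-p|\le t(x)\le\varepsilon/2$. □

**Proposition 3.4** *For each strictly convex body $K$, there is a continuous map $R:\mathbb R^n\to\mathbb R^n\times\mathbb R_+\subset\mathbb L$ that is $K$-outward and satisfies $R(x)=(x,0)$ on $K$. If $K$ is strongly convex, $R$ can be chosen locally $\alpha$-Hölder for all $\alpha\in\,]0,1/2[$.*

*Proof* Suppose first that $K$ is the intersection of the balls of radius $r$ with centers in a set $A$. Put $\sigma(x)=\sup_{a\in A}|x-a|^2-r^2$. By Proposition 3.2, we can take $R(x)=T(x,\max\{\sigma(x),0\})$.

In the general case, let $a_k=2^{-k}$ and $\delta_k=a_k/(10n)$ for $k\ge1$. Let $U_k$ be given by Proposition 3.3 for $\varepsilon=\delta_k$. Let $T^k$ and $s_k$ be given by Proposition 3.1 for $\tau=\delta_k$. Fix $c>\max_{x\in K}|x|^2$, and put
$$\sigma_k(x):=|x|^2-c+\Lambda_k\operatorname{dist}(x,K)^2,\qquad L_k:=\{\sigma_k\le0\},\qquad L_k':=\{\sigma_k\le s_k\}.$$
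These are smooth bodies containing $K$ in their interiors. Choose $\Lambda_k\to\infty$ inductively so that $L_k'\subset U_k\cap U_{k+1}$ and $L_{k+1}'\subset\operatorname{int}L_k$. Then $\bigcap_kL_k=K$. Let $R_k$ be the map of Proposition 3.3 for $L=L_k'$ and $\varepsilon=\delta_k$, with $a_k$ added to its last component.

We now join $R_{k+1}$ to $R_k$. On the compact set $A_k=(\partial L_k\times\{0\})\cup(\partial L_k'\times\{\delta_k\})\subset\mathbb L$, define $\Theta_k=(\pi,t)$ by
$$\Theta_k(x,0)=R_{k+1}(x),\qquad\Theta_k(x',\delta_k)=R_k(x').$$
Distinct comparable points of $A_k$ have the form $(x,0)\preceq(x',\delta_k)$, with $|x-x'|\le\delta_k$. Between them, $\pi$ changes by at most $3\delta_k$, while $t$ grows by at least $a_k-a_{k+1}-\delta_{k+1}\ge3n\delta_k$. Thus the functions $w_i^\pm:=t/n\pm\pi_i$ are increasing on $A_k$. Extend them by Lemma 2.3, and set
$$\pi_i=\tfrac12(w_i^+-w_i^-),\qquad t=\tfrac12\sum_{i=1}^n(w_i^++w_i^-).$$
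This extends $\Theta_k$ to a continuous increasing map $\mathbb L\to\mathbb L$. Define
$$R(x):=\begin{cases}R_1(x),&x\notin\operatorname{int}L_1',\\ \Theta_k\big(T^k(x,\sigma_k(x))\big),&x\in L_k'\setminus\operatorname{int}L_k,\\ R_{k+1}(x),&x\in L_k\setminus\operatorname{int}L_{k+1}',\\ (x,0),&x\in K.\end{cases}$$
The formulas agree on common boundaries, so $R$ is continuous outside $K$. Apply Lemma 2.1 repeatedly, with a least element adjoined to $\mathbb L$. It shows that $R$ is outward for $L_1',L_1,L_2',L_2,\dots$ in turn.

Fix $o\in\operatorname{int}K$. For $x\in L_k\setminus L_{k+1}$, the ray from $o$ through $x$ meets $\partial L_{k+1}$ at a point $x^-$ and $\partial L_k$ at a point $x^+$. We have $R(x^-)\preceq R(x)\preceq R(x^+)$. If $x\to x_0\in\partial K$, then $k\to\infty$, $x^\pm\to x_0$ and $R(x^\pm)\to(x_0,0)$. So $R$ is continuous everywhere. The same inequalities show that its last component is nonnegative.

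Finally, let $x\in[x_1,x_2]\cap K^{\rm ext}$. If $x\notin K$, use the $L_k$-outward property for large $k$. If $x\in\partial K$, translate the segment by a small outer normal at $x$, and pass to the limit. In both cases, we obtain the condition of Definition 2.1(ii). □

We can now prove the main result.

**Theorem 3.1** *For a body $K\subset\mathbb R^n$, the following conditions are equivalent:*

(i) *$K$ is strictly convex;*

(ii) *every continuous admissible pair on $K$ is the restriction of a continuous admissible pair on $\mathbb R^n$.*

*If $K$ is strongly convex and the pair is Lipschitz, the extension can be chosen locally $\alpha$-Hölder for all $\alpha\in\,]0,1/2[$, with values that are translates of the original ones.*

*Proof* (i)⇒(ii). Let $(G,H)$ be given. Composing with the metric projection onto $K$, we regard $G$ and $H$ as uniformly continuous maps on $\mathbb R^n$. Let an increasing homeomorphism $\omega$ of $\mathbb R_+$ be a modulus of continuity for both. For $t\ge0$, put $r(t):=\omega^{-1}(2\omega(t))$ and
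$$\hat G(p,t):=\bigcup_{|h|\le r(t)}\big[G(p+h)-2\omega(t+|h|)e\big],\qquad \hat H(p,t):=\bigcup_{|h|\le t}H(p+h). \tag{7}$$
These maps are continuous and compact-valued. For $t=0$, they equal $G(p)$ and $H(p)$.

If $|h|>r(t)$, then (1) gives
$$G(p+h)-2\omega(t+|h|)e\ \le^u\ G(p)-\omega(|h|)e\ \le^u\ G(p)-2\omega(t)e.$$
Therefore,
$$\hat G(p,t)-C=\bigcup_{z\in\mathbb R^n}\big[G(z)-2\omega(t+|z-p|)e-C\big].$$
Each function $(p,t)\mapsto t+|z-p|$ is increasing on $\mathbb L$. So $\hat G-C$ shrinks as $(p,t)$ increases, while $\hat H$ grows. Thus $(\hat G,\hat H)$ is increasing for the preorder (2).

With $R$ from Proposition 3.4, the pair $(\hat G\circ R,\hat H\circ R)$ is continuous and $K$-outward, and it equals $(G,H)$ on $K$. By Lemma 2.1, it is admissible on $\mathbb R^n$.

If $G$ and $H$ have Lipschitz constant $\ell$, replace (7) by $\hat G(p,t)=G(p)-\ell te$ and $\hat H(p,t)=H(p)+\ell te$. This pair is Lipschitz, and it is increasing by (1). The last assertion of the theorem follows from Proposition 3.4.

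(ii)⇒(i). Suppose that $\partial K$ contains a segment $[p_-,p_+]$, $p_-\ne p_+$. Choose affine functions $\xi$ and $y$ such that $\xi(p_\pm)=\pm1$, $y=0$ on the segment, and $y<0$ on $\operatorname{int}K$. The function $f=\xi-\sqrt{\xi^2-y}$ is continuous and nonpositive on $K$. It is quasiconvex, since $\{f\le-c\}=K\cap\{2c\xi+c^2+y\le0\}$ for $c>0$.

Let $(\tilde G,\tilde H)$ be a continuous admissible extension of the admissible pair $(\{0\},\{fe\})$. Take $y^*\in Y^*$, nonnegative on $C$, with $y^*(e)=1$. Then $\tilde f(x):=\max y^*(\tilde H(x))$ is a continuous quasiconvex extension of $f$.

For $o\in\operatorname{int}K$ and small $\varepsilon>0$, $\tilde f$ is negative at both $p_-+\varepsilon(p_+-o)$ and $p_+-\varepsilon(p_+-o)$. But it vanishes at their midpoint, a contradiction. □

**Remark 3.1** The map $R$ depends only on $K$, and the formula for $\hat H$ in (7) involves neither $C$ nor $\omega$. Hence, on a strictly convex body, one operator extends all continuous properly $C$-quasiconvex maps $H$, for all convex cones $C$, including those with empty interior.

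We return to Problem (u-BSOP). Condition (iii) of Proposition 3.3 of [1], on a convex set $D$, can be written as follows:

(A) for each $x\in D$, the pair $(F_2(x,\cdot),F_1(x,\cdot))$ is admissible on $D$, and $F_2(x,x)\le^uF_1(x,x)$.

**Corollary 3.1** *Let $K'$ be a strictly convex body, and let $\rho:\mathbb R^n\to K'$ be the radial retraction from an interior point. Let $F_1,F_2:K'\times K'\rightrightarrows Y$ be continuous and satisfy* (A) *on $K'$. Then they have continuous extensions $\tilde F_1,\tilde F_2$ satisfying* (A) *on $\mathbb R^n$, with the following property. For every set $K$ with $K'\subset K\subset\mathbb R^n$, a point $x\in K$ solves the extended problem on $K$ if and only if $\rho(x)$ solves the original problem on $K'$.*

*Proof* Extend the pairs $(F_2(\rho(x),\cdot),F_1(\rho(x),\cdot))$ as in Theorem 3.1, using one modulus $\omega$ for all $x$. By (7), the extensions are jointly continuous. Since $R(\rho(\eta))\preceq R(\eta)$, we have
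$$\tilde F_2(x,\eta)\le^uF_2(\rho(x),\rho(\eta)),\qquad F_1(\rho(x),\rho(\eta))\le^u\tilde F_1(x,\eta). \tag{8}$$
Taking $\eta=x$ completes the verification of (A).

Let $\rho(x)$ be a solution, and let $\tilde F_1(x,\eta)\le^u\tilde F_2(x,\eta)$. By (8), $F_1\le^uF_2$ at $(\rho(x),\rho(\eta))$. So $F_2\le^uF_1$ at that point, and (8) gives $\tilde F_2(x,\eta)\le^u\tilde F_1(x,\eta)$. The converse follows by restricting $\eta$ to $K'$. □

## 4 Nonextension Result for the Exponent 1/2

We now show that the loss of regularity in Theorem 3.1 is unavoidable. We begin with a planar result of Sard's type.

**Proposition 4.1** *If $(u,v):\mathbb R^2\to\mathbb R^2$ is properly quasiconvex and locally $1/2$-Hölder, then its range has Lebesgue measure zero.*

*Proof* A real function on $\mathbb R^2$ has only countably many local minimum values. So it suffices to consider the Borel set $\Omega$ of points that are local minimizers of neither $u$ nor $v$. We show that each $p_0\in\Omega$ has an open neighborhood $Q$ such that the image of $Q\cap\Omega$ is null.

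By Lemma 2.2(i), there is a point where both $u<u(p_0)$ and $v<v(p_0)$. Take it as the origin of orthonormal coordinates $(\xi,y)$, with $p_0$ on the positive $y$-axis. Choose an open interval $I\ni0$ and a neighborhood $Q\subset I\times\,]0,\infty[$ of $p_0$ such that
$$\sup_{I\times\{0\}}u<\inf_Qu,\qquad\sup_{I\times\{0\}}v<\inf_Qv.$$
For $a\in u(Q)$, $b\in v(Q)$ and $\xi\in I$, put
$$\gamma_a(\xi):=\sup\{y:u(\xi,y)<a\},\qquad\varphi_b(\xi):=\sup\{y:v(\xi,y)<b\}.$$
These functions are positive and concave. Each is finite at one point of $I$, and hence on all of $I$. We have $u=a$ on the graph of $\gamma_a$, and $v=b$ on the graph of $\varphi_b$. Every $p\in Q\cap\Omega$ lies on the graphs of both $\gamma_{u(p)}$ and $\varphi_{v(p)}$.

*Step 1: absolute continuity along level curves.* Fix $a$, and write $\gamma=\gamma_a$ and $g(\xi)=v(\xi,\gamma(\xi))$. Let $p=(\xi,\gamma(\xi))$. If $m>\gamma'_-(\xi)$, then $u(p-\varepsilon(1,m))<u(p)$ for small $\varepsilon>0$. Proper quasiconvexity then forces $v(p)\le v(p+h(1,m))$ for $h>0$. Letting $m\downarrow\gamma'_-(\xi)$, and arguing symmetrically on the other side, we obtain
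$$v(p)\le v\big(p+h(1,\gamma'_-(\xi))\big),\qquad v(p)\le v\big(p-h(1,\gamma'_+(\xi))\big),\qquad h>0. \tag{9}$$
For $\xi<\xi'$ in a compact subinterval of $I$, (9) and the Hölder condition give
$$|g(\xi')-g(\xi)|\le\ell\,(\xi'-\xi)^{1/2}\big(\gamma'_-(\xi)-\gamma'_+(\xi')\big)^{1/2},$$
with a constant $\ell$. Over nonoverlapping intervals, the differences $\gamma'_-(\xi)-\gamma'_+(\xi')$ have a bounded sum. By the Cauchy–Schwarz inequality, $g$ is locally absolutely continuous. Likewise, $\xi\mapsto u(\xi,\varphi_b(\xi))$ is locally absolutely continuous. In particular, these functions map null sets to null sets.

*Step 2: sections of the range.* Let $B$ be the set of points $p=(\xi,y)\in Q\cap\Omega$ such that $\varphi_{v(p)}$ has a second-order Taylor expansion at $\xi$. It is Borel, because $(b,\xi)\mapsto\varphi_b(\xi)$ is lower semicontinuous and the expansion can be tested with rational increments. A concave function has such an expansion almost everywhere. So, by Step 1, the image of $(Q\cap\Omega)\setminus B$ has null horizontal sections.

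Now fix $a$, and consider points $p=(\xi,\gamma_a(\xi))\in B$. Discard the null set of $\xi$ at which $g$ is not differentiable or $\gamma_a$ has no second-order expansion. At a remaining point, put $b=v(p)$.

By (9), $v\ge b$ on the tangent line to $\gamma_a$ at $p$. Hence, near $p$, the graph of $\varphi_b$ lies below this line and touches it at $p$. It follows that, for some $c\in\mathbb R$,
$$\gamma_a(\xi+h)-\varphi_b(\xi+h)=ch^2+o(h^2).$$
If $c\ne0$, then $g$ has a local extremum at $\xi$. If $c=0$, the Hölder condition gives $g(\xi+h)-b=o(|h|)$. In both cases, $g'(\xi)=0$. Since $g(\{g'=0\})$ is null, the image of $B$ has null vertical sections.

Both images are analytic sets, and hence measurable. Fubini's theorem completes the proof. □

**Theorem 4.1** *A locally $1/2$-Hölder admissible pair on $\mathbb R^n$ cannot take three values that are pairwise incomparable for the preorder* (2).

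*Proof* Suppose that $(G,H)$ takes such values at $x_1,x_2,x_3$. The functions
$$x\mapsto\operatorname{dist}(y,G(x)-C),\qquad x\mapsto-\operatorname{dist}(y,H(x)-C),\qquad y\in Y,$$
are locally $1/2$-Hölder and are increasing functions of $(G(x),H(x))$. They determine the preorder, because $G(x)-C$ and $H(x)-C$ are closed. So six of them form a properly quasiconvex map $f:\mathbb R^n\to\mathbb R^6$ with pairwise incomparable values at $x_1,x_2,x_3$. Put $u=\sum_if_i$.

By separation, each $x_i$ lies in a closed half-space contained in $\{u\ge u(x_i)\}$. Disjoint half-spaces have opposite normals, so two of these three half-spaces meet. After relabeling, $x_1$ is therefore joined to $x_2$ by a polygonal path $\Gamma\subset\{u\ge u(x_1)\}$. We show that $f(x_1)\le f(x_2)$, which is a contradiction.

If $x_1$ minimizes $u$, this follows from Lemma 2.2(ii). Otherwise, fix $o$ with $u(o)<u(x_1)$. Proper quasiconvexity gives
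$$w\in[o,z],\quad u(w)>u(o)\ \Longrightarrow\ f(w)\le f(z). \tag{10}$$
For $u(o)<a\le u(x_1)$ and $z\in\Gamma$, put $V(a,z):=f(w)$, where $w\in[o,z]$ and $u(w)=a$. By (10), this does not depend on the choice of $w$. By compactness, $V$ is continuous.

We claim that $V(a,\cdot)$ is constant on each edge of $\Gamma$, for $u(o)<a<u(x_1)$. This is clear if the edge is collinear with $o$, since it does not contain $o$. Otherwise, suppose that a component $V_i(a,\cdot)$ is not constant on the edge. For all $a'$ near $a$, the values of $V_i(a',\cdot)$ on the edge then cover a fixed nondegenerate interval. Thus the restriction of $(u,f_i)$ to the plane through $o$ and the edge covers a rectangle. This contradicts Proposition 4.1.

Hence $V(a,x_1)=V(a,x_2)\le f(x_2)$. Letting $a\uparrow u(x_1)$, we get $f(x_1)\le f(x_2)$. □

**Example 4.1** Let $K$ be a strongly convex body, $Y=\mathbb R^2$ and $C=\mathbb R^2_+$. Choose affine functions $l_1,l_2,l_3$, each with maximum $1$ on $K$, such that the caps $K\cap\{l_i>0\}$ are pairwise disjoint. Let $\phi$ be a smooth increasing function with $\phi=0$ on $]-\infty,0]$ and $\phi(1)=1$. For $x\in K$, put
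$$f(x):=\phi(l_1(x))\,(2,0)+\phi(l_2(x))\,(1,1)+\phi(l_3(x))\,(0,2).$$
At most one summand is nonzero at each point, and an affine function attains its maximum on a segment at an endpoint. So the pair $(\{0\},\{f\})$ is admissible on $K$.

By Theorem 3.1, this pair has a single-valued admissible extension that is locally Hölder of every order below $1/2$. But $f$ takes the incomparable values $(2,0)$, $(1,1)$ and $(0,2)$. By Theorem 4.1, no admissible extension to $\mathbb R^n$, even a set-valued one, is locally $1/2$-Hölder.

**Remark 4.1** This obstruction does not occur for one criterion. Let $K=\{\sigma\le0\}$ be strongly convex, with $\sigma$ as in the proof of Proposition 3.4. Let $f:K\to\mathbb R$ be Lipschitz and quasiconvex, and extend it to $\mathbb R^n$ by metric projection. Put
$$\tilde f(x):=\max\big\{f(p):|p-x|^2\le\max\{\sigma(x),0\}\big\}.$$
This function equals $f$ on $K$ and is locally $1/2$-Hölder. It is $K$-outward, because each $\sigma-|\cdot-p|^2$ is convex. By Lemma 2.1, it is quasiconvex on $\mathbb R^n$.

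## 5 Conclusions

For compact-valued maps and proper closed convex cones with nonempty interior, the strictly convex bodies of $\mathbb R^n$ are exactly those from which all continuous properly quasiconcave–quasiconvex pairs can be continuously extended. On such bodies, continuous data satisfying hypothesis (A) extend to data satisfying it everywhere, and the solutions of the new problem are determined by those of the old one (Corollary 3.1). For Lipschitz data, the restriction to a subset in [1] is a real gain in generality, since pairs on the whole space cannot have three pairwise incomparable values (Theorem 4.1 and Example 4.1).

We have not treated unbounded or infinite-dimensional domains. The extension of the quasiconcave member of a pair, when the cone has empty interior, is also left open.
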